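# Agnostic Learning of Halfspaces with Four-Wise Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Halfspaces can be learned efficiently from adversarially mislabeled data when the features are log-concave or are uniform random bits, while the problem is believed to be intractable for arbitrary features. We determine how much independence between the features is needed. For every four-wise independent distribution, we give a fully polynomial-time algorithm with error $O(\mathrm{opt}^{1/52})+\varepsilon$, where $\mathrm{opt}$ is the error of the best halfspace. The marginals are unknown and need not satisfy any moment or anti-concentration condition. Three-wise independence is of no help: that case is as hard as the distribution-free problem. For $k$-wise independent unbiased bits we improve the exponent to $1-O(1/k)$, and we show under a complexity assumption that no fixed $k$ permits error $\widetilde O(\mathrm{opt})+\varepsilon$. Our algorithms verify their distributional assumption on the sample, so they are also fully polynomial tester-learners, in particular for the hypercube.

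## 1 Introduction

Linear classifiers are among the most widely used models in machine learning. When some halfspace labels the data perfectly, linear programming finds one. When an adversary may flip even a small fraction of the labels, there is strong evidence that no efficient algorithm does noticeably better than guessing (Daniely 2016).

Positive results therefore restrict the distribution of the features. Algorithms that are polynomial in both the dimension and the inverse accuracy are known for log-concave distributions and, since recently, for the uniform distribution on the hypercube. Both assumptions constrain all of the features jointly.

A much weaker requirement is that small groups of features be independent. This can be checked on data, and it allows behavior far from that of a product distribution. For example, suppose $p$ is even and $3p-2$ is a square. Draw a uniform string in $\{\pm1\}^p$ whose sum is $\pm\sqrt{3p-2}$ with total probability $p/(3p-2)$, and zero otherwise. Any four of these bits are independent, yet about two thirds of the mass lies on the decision boundary of the majority function. To our knowledge, it was open whether any fixed order of independence lets an efficient learner drive its error to zero together with the noise rate.

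We show that order four suffices and that order three does not.

Section 2 summarizes the results and Section 3 compares them with earlier work. Section 4 describes the algorithm, and Section 5 states the guarantees and lower bounds. Section 6 proves the main theorem and Section 7 concludes. The remaining proofs are in the appendix.

## 2 Our Results

We receive i.i.d. examples $(x,y)$ from an unknown distribution. Here $y\in\{\pm1\}$ and $x\in\mathbb Z^p$ with $\|x\|_\infty\le 2^B$, which covers fixed-point data after scaling. The error of a classifier $H$ is $\Pr[H(x)\ne y]$, and $\mathrm{opt}$ is the least error of a halfspace $\operatorname{sign}(\langle w,x\rangle-w_0)$. The learner may output any efficiently computable classifier. It is *fully polynomial* if it uses $\mathrm{poly}(p,B,1/\varepsilon,\log(1/\delta))$ time and samples.

The features are *$k$-wise independent* if every set of at most $k$ of them is independent. They are *$k$-wise uniform* if, in addition, each is uniform on $\{\pm1\}$. Our algorithms meet the following requirement of Rubinfeld and Vasilyan (2023), which is stronger than ordinary agnostic learning.

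**Definition 2.1.** A *tester-learner* with error $e$ for a family of feature distributions either rejects or outputs a classifier, and satisfies two conditions.

- For every distribution of $(x,y)$, the probability of outputting a classifier with error above $e$ is at most $\delta$.
- If the distribution of $x$ belongs to the family, the probability of rejecting is at most $\delta$.

Our contributions are the following.

- We give a fully polynomial tester-learner with error $O(\mathrm{opt}^{1/52})+\varepsilon$ for all four-wise independent distributions. The error bound does not depend on $p$, $B$ or the marginals.
- For $k$-wise uniform bits, with $k$ a multiple of four, we obtain error $O_k(\mathrm{opt}^{(k-2)/(k+4)})+\varepsilon$.
- We reduce distribution-free agnostic learning on the hypercube to the three-wise uniform case, with vanishing loss in the error.
- We show that the error $\widetilde O(\mathrm{opt})+\varepsilon$, which is attainable for fully independent bits, is unattainable for every fixed $k$ under an assumption of Daniely (2016).

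## 3 Related Work

Polynomial regression achieves error $\mathrm{opt}+\varepsilon$ in time $p^{\mathrm{poly}(1/\varepsilon)}$ on the hypercube (Kalai et al. 2008) and under arbitrary product distributions (Blais, O'Donnell, and Wimmer 2010). Awasthi, Balcan, and Long (2017) achieve $O(\mathrm{opt})+\varepsilon$ in fully polynomial time for origin-centered halfspaces under isotropic log-concave distributions.

The closest work is that of Chandrasekaran et al. (2025), who gave the first fully polynomial learner for the uniform hypercube, with error $O(\mathrm{opt}^{1/25})+\varepsilon$. Their analysis uses influences, the critical index and the Berry–Esseen theorem, which are not available under bounded independence. Unlike ours, their algorithm outputs a halfspace and tolerates corrupted features. Like them, we use the ellipsoid method to handle exponentially large weights. The error on the hypercube was later improved to $\widetilde O(\mathrm{opt})+\varepsilon$ (arXiv:2612.31815).

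For bounded independence, the sandwiching polynomials of Diakonikolas et al. (2010) give error $\mathrm{opt}+\varepsilon$ under $\widetilde O(1/\varepsilon^2)$-wise uniform distributions. The hypercube tester-learners of Rubinfeld and Vasilyan (2023) and Gollakota, Klivans, and Kothari (2023) likewise check independence of order $\mathrm{poly}(1/\varepsilon)$. For fixed $k$, this approach leaves an additive error of about $k^{-1/2}$, however small $\mathrm{opt}$ is. The fully polynomial tester-learner of Gollakota et al. (2023) relies on a Poincaré inequality, which excludes discrete features.

Several of our tools are borrowed. Rescaling examples to obtain a weak learner goes back to Blum et al. (1998), and Diakonikolas, Kane, and Tzamos (2021) do it with the transform of Forster (2002). Our objective modifies the log-determinant objective behind that transform and the estimator of Tyler (1987). The usual transform gives an advantage that is inverse polynomial in $p$, and the main new step is to make the advantage independent of $p$. The boosting stage follows Servedio (2003) and Kalai and Kanade (2009). Scoring a point by its pairwise wins follows Balcan et al. (2008).

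## 4 Algorithm Description

### 4.1 Notation and Problem Setup

The algorithm first learns to compare two independent examples $(x,y)$ and $(x',y')$. Put $\Delta=x-x'$ and $Y=(y-y')/2$. We split each coordinate of $\Delta$ by magnitude. A *shell* is a pair $a=(i,j)$ with $1\le i\le p$ and $0\le j\le B+1$, and
$$\varphi_a=2^{-j}\Delta_i\,\mathbf 1\{2^j\le|\Delta_i|<2^{j+1}\}.$$
There are $m=p(B+2)$ shells. Shell $a$ is *active* if $\varphi_a\ne0$, in which case $1\le|\varphi_a|\le2$.

By Cramer's rule, every halfspace on our finite domain has a representation with $|\langle w,x\rangle-w_0|\ge1$ everywhere and $\|w\|_\infty\le(p+1)!\,2^{B(p+1)}$. The vector $A_{(i,j)}=2^jw_i$ then satisfies
$$\langle A,\varphi\rangle=\langle w,\Delta\rangle,\qquad \|A\|_\infty\le W:=(p+1)!\,2^{(B+1)(p+2)}.\tag{1}$$

Unless stated otherwise, $\mathbb E$ and $\Pr$ refer to the empirical distribution of $n$ independent pairs. Let $\chi_a$ indicate that $a$ is active, let $\mu_a=\mathbb E\chi_a$, and let $\mathbb E_a$ denote expectation given $\chi_a=1$. For a set $Z$ of shells, write $\chi_Z=\sum_{a\in Z}\chi_a$ and $\mu(Z)=\mathbb E\chi_Z$. The Euclidean norm is $|\cdot|$.

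We use independence only through four properties. They are required for all distinct shells $a,b$, all vectors $u$, and all symmetric matrices $\Gamma$ with zero diagonal.

- **(P1)** $\mathbb E_a\chi_b\le2\mu_b$.
- **(P2)** $\operatorname{Var}\big(\sum_b u_b\chi_b\big)\le2\sum_b\mu_bu_b^2$.
- **(P3)** $\mathbb E_a\big(\sum_{b\ne a}u_b\varphi_b\big)^2\le8\sum_b\mu_bu_b^2$.
- **(P4)** $\mathbb E(\varphi^\top\Gamma\varphi)^2\le64\sum_{a,b}\mu_a\mu_b\Gamma_{ab}^2$.

These compare explicit numbers or quadratic forms, so they can be checked in polynomial time. They remain true when shells are removed.

### 4.2 The Learning Algorithm

The *pair error* of a function $F$ is the probability that $y\neq y'$ and $yF(x-x')\le0$. The constant $c_0$ below comes from Lemma 6.1.

**Algorithm 1: Learning by comparisons**

1. Draw $n$ pairs. Remove every shell with $\mu_a<\varepsilon^2/m$, and reset $Y$ to $0$ on the pairs that activate one.
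2. Reject unless the remaining shells satisfy (P1)–(P4).
3. For each $\rho\in\{\frac12,\frac14,\dots\}$ with $\rho\ge\varepsilon^2$, set $F=0$ and $\nu=c_0\rho^{26}$, and repeat at most $\lceil\nu^{-2}\rceil$ times:
   - Set $\alpha=|Y|/(1+e^{YF})$. If $\mathbb E\alpha<\rho$, stop this run.
   - Obtain $h$ from Algorithm 2 and set $F\leftarrow F+\nu h$.
4. Keep the $F$ with least empirical pair error. Let $\omega(x,x')$ be $1$, $\frac12$ or $0$ according as $F(x-x')$ is positive, zero or negative.
5. Draw $n$ new examples $(x_l,y_l)$ and return $H(x)=\operatorname{sign}\sum_l\big(\omega(x,x_l)-\mathbf 1\{y_l=-1\}\big)$.

The weak learner divides each $\varphi$ by a scalar $N\ge1$ and then runs least squares. Its parameters are
$$c=10^{-3},\quad \theta=\frac{\rho^2}{300},\quad r=\frac1{c\theta^2},\quad\beta=\frac r{c\theta},\quad K=\frac{12r}{c\theta^2},\quad\varepsilon_0=\frac{\theta^3}{81m^3W^2}.$$
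The normalizer depends on a matrix $M\succeq0$ and on nonnegative integers $t_a$:
$$q_M=\varphi^\top M\varphi+\varepsilon_0\operatorname{tr}M,\qquad P=\prod_a2^{t_a\chi_a},\qquad N^2=q_M+P^2.$$
The term $q_M$ shrinks pairs that are large in directions along which most of the weighted data is flat. The term $P$ prevents a few pairs from carrying all the weight of a shell. The growth of $M$ is rewarded by
$$\Psi(M)=\min_{s_0,\,s_a\ge0}\Big\{\log\det\big(I+M\operatorname{diag}(\mu_ae^{-s_0-s_a})\big)+rs_0+\beta\sum_a\mu_as_a\Big\}.\tag{2}$$
Informally, $s_0$ limits the reward to $r$ directions, and $s_a$ limits the reward available from shell $a$. With the current $N$ held fixed, define
$$\pi_a=\mathbb E_a[\alpha P^2/N^2],\qquad \mathcal L(M')=\Psi(M')-K\,\mathbb E[\alpha q_{M'}/N^2].$$

**Algorithm 2: Weak learner for weights $\alpha$ with $\mathbb E\alpha\ge\rho$**

1. While some shell has $\mathbb E_a\alpha<25\theta$, remove it for this call and set $\alpha=0$ wherever it is active.
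2. Start from $M=0$, $t=0$, and repeat:
   - While possible, increment a $t_a$ with $\pi_a<\theta$, or decrement a positive $t_a$ with $\pi_a>24\theta$.
   - Find $M'\succeq0$ maximizing $\mathcal L$ to within $\frac12$. If $\mathcal L(M')\ge\mathcal L(M)+\frac12$, set $M\leftarrow M'$. Otherwise leave the loop.
3. Find $g$ minimizing $\mathbb E[\alpha(Y-\langle g,\varphi\rangle/N)^2]$.
4. Return $h=\operatorname{sign}\langle g,\varphi\rangle\cdot\mathbf 1\{|\langle g,\varphi\rangle|>\lambda N\}$, with $\lambda\ge0$ maximizing $\mathbb E[\alpha Yh]$. Set $h=0$ wherever a shell removed by either algorithm is active.

Real quantities are computed to polynomially many bits, which affects only constants.

## 5 Main Results

### 5.1 Unbiased Bits

We begin with the hypercube, where pairs and shells are unnecessary and a simplified algorithm applies.

**Theorem 5.1.** *Fix a positive multiple $k$ of four. There is a fully polynomial tester-learner for $k$-wise uniform distributions with error*
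$$O_k\big(\mathrm{opt}^{(k-2)/(k+4)}\big)+\varepsilon.$$

The exponent is $1/4$ for $k=4$ and tends to one as $k$ grows. In particular, for every fixed $\tau>0$, the uniform hypercube has a fully polynomial tester-learner with error $O(\mathrm{opt}^{1-\tau})+\varepsilon$.

### 5.2 Arbitrary Marginals

Our main theorem allows features that are rare, heavy-tailed, or spread over many scales.

**Theorem 5.2.** *For a suitable polynomial $n$, Algorithm 1 is a fully polynomial tester-learner for all four-wise independent distributions, with error at most $C(\mathrm{opt}^{1/52}+\varepsilon)$. Here $C$ is an absolute constant.*

Replacing $\varepsilon$ by $\varepsilon/C$ gives the form stated earlier. We have not optimized the exponent.

### 5.3 Lower Bounds

We use two results of Daniely (2016) about distributions on $\{\pm1\}^d\times\{\pm1\}$.

- Under his assumption on refuting random XOR formulas, for all constants $\eta,\tau>0$, no polynomial-time learner achieves error $\frac12-\tau$ whenever $\mathrm{opt}\le\eta$.
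- Under the stronger version of the assumption, with polylogarithmic clause width, the same holds with $\eta=2^{-(\log d)^{1-\tau'}}$ for every constant $\tau'>0$.

**Theorem 5.3.** *Fix constants $\eta,e>0$. Suppose a polynomial-time learner achieves error $e$ whenever the features are three-wise uniform and $\mathrm{opt}\le\eta$. Then a polynomial-time learner achieves error $e+o(1)$ on every distribution over the hypercube with $\mathrm{opt}\le\eta$. Under Daniely's assumption, this forces $e\ge\frac12$.*

Thus, under that assumption, four is the exact threshold. Moreover, no fixed order of independence is as useful as full independence.

**Theorem 5.4.** *Fix $k$ and $\tau\in(0,1)$. Under Daniely's stronger assumption, no fully polynomial learner achieves error $2^{(\log(1/\varepsilon))^{1-\tau}}\mathrm{opt}+\varepsilon$ on all $k$-wise uniform distributions, even for small $\varepsilon$. In particular, error $\widetilde O(\mathrm{opt})+\varepsilon$ is unattainable.*

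## 6 Proofs

This section proves Theorem 5.2. Its core is a weak learning guarantee that does not depend on the dimension. In all four lemmas, Algorithm 2 is called on a sample that has passed Step 2 of Algorithm 1. Its weights $\alpha\in[0,1]$ vanish where $Y=0$ and satisfy $\mathbb E\alpha\ge\rho$.

**Lemma 6.1.** *There is an absolute constant $c_0>0$ such that the following holds with $\nu=c_0\rho^{26}$. If some $A$ with $\|A\|_\infty\le W$ satisfies $\Pr[Y\ne0,\ Y\langle A,\varphi\rangle<1]\le\nu$, then Algorithm 2 returns $h$ with $\mathbb E[\alpha Yh]\ge\nu$.*

We also need to know the state in which Algorithm 2 stops. From here on, $\alpha$ denotes the weights after its Step 1, shells range over those that survive, and $T=\{a:t_a>0\}$. Since $h$ vanishes wherever Step 1 changes $\alpha$, the quantity $\mathbb E[\alpha Yh]$ is unaffected. The next lemma is proved in the appendix.

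**Lemma 6.2.** *Algorithm 2 runs in polynomial time and keeps every $t_a\le\mathrm{poly}(p,B,1/\varepsilon)$. When it stops:*

*(a) $\mathbb E\alpha\ge150\theta$, and $\mathbb E_a\alpha\ge25\theta$ for every $a$.*

*(b) $\pi_a\ge\theta$ for every $a$, and $\mathbb E_a[\alpha q_M/N^2]\ge\theta$ for $a\in T$.*

*(c) $\mathcal L(M')\le\mathcal L(M)+1$ for every $M'\succeq0$, and $\mathbb E[\alpha q_M/N^2]\le2r/K$.*

**Proof of Theorem 5.2.** Appendix A.1 shows that four-wise independent distributions pass the test with high probability. Now take any distribution and suppose the test passes.

Let $A$ be the vector (1) of an optimal halfspace. If $Y\neq0$ and this halfspace labels both examples correctly, then $Y\langle A,\varphi\rangle\ge2$. By Hoeffding's inequality, with high probability the event in Lemma 6.1 has empirical probability at most $2\,\mathrm{opt}+\varepsilon^{52}$. Unless the claimed bound is trivial, the lemma therefore applies to some $\rho=O(\mathrm{opt}^{1/26}+\varepsilon^2)$ tried by the algorithm.

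For this $\rho$, consider the loss $\mathbb E[|Y|\log(1+e^{-YF})]$, which is initially at most $\log2$. The logistic loss has second derivative at most $\frac14$, so each update lowers it by at least $\nu^2-\nu^2/8$. The boosting weights thus reach mean below $\rho$ within the allowed number of rounds. A pair with $Y\ne0$ and $YF\le0$ has weight at least $\frac12$, and Step 1 resets at most an $\varepsilon^2$ fraction of the pairs. Hence the selected $F$ has empirical pair error at most $2\rho+\varepsilon^2$.

Given $t$ and the set of removed shells, a weak hypothesis is determined by one halfspace in $\varphi$ and one in $(\varphi\varphi^\top,1,P^2)$. The domain of $\Delta$ has $2^{O(m)}$ points. By Sauer's lemma and Lemma 6.2, there are only $2^{\mathrm{poly}(p,B,1/\varepsilon)}$ possible weak hypotheses, and likewise for $F$. A union bound shows that, with high probability, the population pair error is at most $\rho'=2\rho+2\varepsilon^2$.

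For the rest of this proof, expectations refer to the population. Let
$$\psi(x)=\mathbb E_{x',y'}\big[\omega(x,x')-\mathbf 1\{y'=-1\}\big]=\mathbb E_{x',y'}\big[\mathbf 1\{y'=1\}\omega-\mathbf 1\{y'=-1\}(1-\omega)\big].$$
With high probability, the average in Step 5 is within $\varepsilon^2$ of $\psi(x)$ at every point of the domain.

Let $U$ be the set of labeled examples with $y=1$ and $H(x)=-1$. Then $\psi\le\varepsilon^2$ on $U$. Every $h$ is odd in $\Delta$, so $\omega(x,x')+\omega(x',x)=1$. Consequently $\omega$ integrates to $\Pr[U]^2/2$ over $U\times U$, and
$$\varepsilon^2\ge\mathbb E[\mathbf 1_U\psi]\ge\Pr[U]^2/2-\rho'.$$
The same bound holds for misclassified negative examples. The error of $H$ is therefore $O(\sqrt{\rho'})=O(\mathrm{opt}^{1/52}+\varepsilon)$. ∎

We turn to Lemma 6.1. First, a rare event cannot be common on many shells.

**Lemma 6.3.** *If $0\le G\le1$ and $\mathbb EG\le\zeta:=3r/K=c\theta^2/4$, then $\mu(\{a:\mathbb E_aG\ge\theta\})\le c\theta/2$.*

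*Proof.* Each shell in this set has $\mu_a\le\zeta/\theta$. If the total mass exceeded $2\zeta/\theta=c\theta/2$, some subset $Z$ would satisfy $2\zeta/\theta<\mu(Z)\le3\zeta/\theta\le\theta/4$. Since $G\chi_Z\le G+\chi_Z(\chi_Z-1)$, property (P1) gives
$$\theta\mu(Z)\le\zeta+2\mu(Z)^2\le\zeta+\theta\mu(Z)/2.$$
This contradicts $\mu(Z)>2\zeta/\theta$. ∎

Taking $G=\alpha q_M/N^2$ and using Lemma 6.2, we get $\mu(T)\le c\theta$.

Next we describe the linear functions that are small after normalization. Each is the sum of a part bounded by $3N$ and a part whose coefficients are small outside a set of rare shells.

**Lemma 6.4.** *If $\mathbb E[\alpha q_{gg^\top}/N^2]\le1/K$, there are a vector $u$ and a set $Q$ of shells such that*
$$|\langle g-u,\varphi\rangle|\le3N,\qquad\mu(Q)\le c\theta,\qquad\sum_{a\notin Q}\mu_au_a^2\le7.$$

*Proof.* Let $M'=M+gg^\top$ and $q'=q_{M'}$. Lemma 6.2(c) gives
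$$\Psi(M')\le\Psi(M)+2,\qquad\mathbb E[\alpha q'/N^2]\le\zeta.\tag{3}$$
Let $(s_0,(s_a))$ attain the minimum (2) for $M'$. The main task is to show that $s_0=0$.

Put $G=\alpha\min(q'/N^2,1)$ and $Z_0=\{a:\mathbb E_aG\ge\theta\}$. Then $\mu(Z_0)\le c\theta/2$ by Lemma 6.3. Also $T\subseteq Z_0$, because $G\ge\alpha q_M/N^2$. Define
$$\alpha'=\alpha\,\mathbf 1\{q'\le1,\ \chi_{Z_0}=0\}.$$
If $\chi_{Z_0}=0$, then $N^2\le1+q'$, so $q'>1$ implies $G\ge\alpha/2$. Hence $\alpha'\ge\alpha-2G-\chi_{Z_0}$, and (P1) gives
$$\mathbb E_a\alpha'\ge25\theta-2\theta-c\theta\ge\theta\qquad(a\notin Z_0).\tag{4}$$

Write $M=U^\top U$. Let $U'$ be $U$ with the row $g^\top$ appended, and denote its columns by $U'_a$. Set
$$w_a=e^{-s_a},\qquad\Omega=I+e^{-s_0}\sum_a\mu_aw_aU'_aU_a'^\top,\qquad v_a=e^{-s_0/2}\Omega^{-1/2}U'_a,\qquad v=\sum_a\varphi_av_a.$$
Then $|v|^2\le q'$ and $\sum_a\mu_aw_av_av_a^\top\preceq I$. The optimality conditions for (2) are:

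- $w_a|v_a|^2\le\beta$, with equality if $s_a>0$.
- $\sum_a\mu_aw_a|v_a|^2\le r$, with equality if $s_0>0$.

So $Q=\{a:s_a>0\}$ has $\mu(Q)\le r/\beta=c\theta$, and $|v_a|^2\ge\beta$ on $Q$.

We claim that $Q\subseteq Z_0$. Suppose $a\in Q$ is active, no other shell of $Q$ is active, and $|\sum_{b\notin Q}\varphi_bv_b|\le\sqrt\beta/2$. Then $|v|\ge\sqrt\beta/2>1$, so $\alpha'=0$. By (P1), by (P3) applied to each coordinate, and by Markov's inequality,
$$\mathbb E_a\alpha'\le2\mu(Q)+\frac{8r}{\beta/4}\le34c\theta<\theta.$$
Together with (4), this proves the claim.

Now suppose that $s_0>0$. Since $w_a=1$ outside $Z_0$, the matrix $\Sigma=\sum_{a\notin Z_0}\mu_av_av_a^\top$ satisfies
$$\Sigma\preceq I,\qquad r\ge\operatorname{tr}\Sigma\ge r-\beta\mu(Z_0)\ge r/2.$$
Let $\Gamma_{ab}=\langle v_a,v_b\rangle$ for distinct $a,b\notin Z_0$, and let the other entries be zero. Then $\sum_{a,b}\mu_a\mu_b\Gamma_{ab}^2\le\operatorname{tr}\Sigma^2\le r$. By (4) and (P4),
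$$1\ge\mathbb E[\alpha'|v|^2]=\sum_{a\notin Z_0}|v_a|^2\,\mathbb E[\alpha'\varphi_a^2]+\mathbb E[\alpha'\varphi^\top\Gamma\varphi]\ge\frac{\theta r}2-8\sqrt r=\frac{500-8\sqrt{1000}}{\theta}>1.$$
This contradiction shows that $s_0=0$.

Use the same minimizer as a feasible point for $\Psi(M)$. The Schur complement formula gives
$$\Psi(M')-\Psi(M)\ge\log\Big(1+\min_z\Big\{|z|^2+\sum_a\mu_aw_a(g-U^\top z)_a^2\Big\}\Big).$$
By (3), the minimum is at most $e^2-1<7$. Take the minimizing $z$ and put $u=g-U^\top z$. Then $|\langle g-u,\varphi\rangle|\le|z||U\varphi|\le3N$. The last bound in the lemma holds because $w_a=1$ outside $Q$. ∎

The target itself need not correlate well with its sign, because enormous coefficients on a few rare shells can dominate its norm. We will change those coefficients and show that the resulting function has a bounded fourth moment.

**Proof of Lemma 6.1.** Restrict $A$ to the surviving shells, which does not change $\langle A,\varphi\rangle$ where $\alpha>0$. Let $f=\operatorname{sign}\langle A,\varphi\rangle\in\{\pm1\}$. For a vector $g$, write
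$$\bar g=\langle g,\varphi\rangle/N,\qquad \|g\|^2=\mathbb E[\alpha\bar g^2].$$
Let $\gamma\ge0$ be the least number such that $\mathbb E[\alpha f\bar g]\le\gamma\|g\|$ for all $g$. We first prove that $\gamma=\Omega(\theta^{13/2})$. For this we may assume $\gamma\le\theta^{3/2}/400$ and $\nu\le\theta$.

*Step 1: few shells are unbalanced.* Where $a$ is active, set
$$\kappa_a=\alpha2^{t_a}/N,\qquad \kappa'_a=\alpha4^{t_a}/N^2,$$
so that $\kappa'_a\le\kappa_a\le1$. We have $P=2^{t_a}$ unless another shell of $T$ is active. Therefore
$$\mathbb E_a\kappa'_a\ge\pi_a-2\mu(T)\ge\theta/2.\tag{5}$$
Put $d_a=\mathbb E_a[\kappa_af\varphi_a]$ and $Z=\{a:|d_a|\ge\theta/4\}$. The vector $g_a=2^{t_a}\operatorname{sign}(d_a)\mathbf 1\{a\in Z\}$ has $|\bar g|\le2\chi_Z$. By (P1),
$$\theta\mu(Z)/4\le\mathbb E[\alpha f\bar g]\le2\gamma\sqrt{\mu(Z)+2\mu(Z)^2}.$$
Since $\gamma\le\theta/16$, it follows that
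$$\mu(Z)\le128\gamma^2/\theta^2\le c\theta.\tag{6}$$

*Step 2: modifying the target.* Let $A'$ minimize $\|\cdot\|$ among the vectors that agree with $A$ outside $Z$. The normal equations are
$$\mathbb E_a[\kappa'_a\varphi_a\langle A',\varphi\rangle]=0\qquad(a\in Z).\tag{7}$$
If $Z$ is nonempty, apply (7) to the $a\in Z$ with largest $|A'_a|$. By (5), (6) and (P1),
$$\theta|A'_a|/2\le4mW+8c\theta|A'_a|.$$
In either case $\|A'\|_\infty\le9mW/\theta$, and so $\varepsilon_0|A'|^2\le\theta$.

Outside an event of probability $\mu(T)+\mu(Z)+\nu$, every pair with $\alpha>0$ has $P=1$ and $|\langle A',\varphi\rangle|\ge1$. Hence
$$\|A'\|^2\ge\mathbb E\alpha-\mathbb E[\alpha q_M/N^2]-\mu(T)-\mu(Z)-\nu\ge\theta.$$
Now set $g=A'/(\sqrt{2K}\,\|A'\|)$. Then $\|g\|^2=1/(2K)$ and
$$\mathbb E[\alpha q_{gg^\top}/N^2]\le\|g\|^2+\varepsilon_0|g|^2\le1/K.$$
Let $u$ and $Q$ be given by Lemma 6.4. Note that $f\bar g\ge0$ whenever $\chi_Z=0$.

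*Step 3: bounding the coefficients.* We show that $L:=\max_a|u_a|2^{-t_a}$ is at most $100/\theta$. Assume $L>0$, let $a$ attain the maximum, and put $R=\langle g,\varphi\rangle-u_a\varphi_a$. Then
$$\frac{|R|}N\le3+\Big|\sum_{b\notin Q\cup\{a\}}u_b\varphi_b\Big|+2L\chi_{Q\setminus\{a\}}.$$
Properties (P1) and (P3) give
$$\mathbb E_a[|R|/N]\le3+\sqrt{56}+4c\theta L\le11+4c\theta L.\tag{8}$$

Suppose $a\in Z$. Equation (7) reads
$$u_a2^{-t_a}\,\mathbb E_a[\kappa'_a\varphi_a^2]=-\mathbb E_a[\kappa_a\varphi_aR/N].$$
By (5) and (8), $\theta L/2\le22+8c\theta L$, which gives the bound.

Suppose $a\notin Z$. If $\chi_Z=0$ and $fu_a\varphi_a<0$, then $|R|\ge|u_a\varphi_a|$, and so $\kappa_a|\varphi_a|\le|R|/(LN)$. Therefore
$$\begin{aligned}\frac\theta4>\operatorname{sign}(u_a)d_a&=\mathbb E_a[\kappa_a|\varphi_a|]-2\,\mathbb E_a\big[\kappa_a|\varphi_a|\mathbf 1\{fu_a\varphi_a<0\}\big]\\&\ge\frac\theta2-4\,\mathbb E_a\chi_Z-\frac2L\,\mathbb E_a[|R|/N]\\&\ge\frac\theta2-16c\theta-\frac{22}L.\end{aligned}$$
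Again $L\le100/\theta$.

*Step 4: the fourth moment.* Let $\xi=\sum_{a\notin T}u_a\varphi_a$. A sum of numbers that are all at least two is at most their product, so $\sum_{a\in T}2^{t_a}\chi_a\le P\le N$. It follows that
$$|\bar g|\le3+2L\,\mathbf 1\{\chi_T>0\}+|\xi|.$$
The middle term has fourth moment at most $16L^4\mu(T)=O(\theta^{-3})$. For the last term, note that
$$S:=\sum_{a\notin T}\mu_au_a^2\le7+L^2\mu(Q)=O(\theta^{-1}).$$
Split $\xi^2$ into its diagonal and off-diagonal parts, and apply (P1) and (P4) respectively. This gives
$$\mathbb E\xi^4\le32(L^2S+2S^2)+128S^2=O(\theta^{-3}).$$
Thus $\mathbb E[\alpha\bar g^4]=O(\theta^{-3})$. By Hölder's inequality and $K=O(\theta^{-4})$,
$$\frac{\mathbb E[\alpha|\bar g|]}{\|g\|}\ge\frac{\|g\|^2}{\sqrt{\mathbb E[\alpha\bar g^4]}}\ge c_1\theta^{11/2}$$
for an absolute constant $c_1>0$. Since $f\bar g=|\bar g|$ unless $\chi_Z>0$, Cauchy–Schwarz and (6) yield
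$$\gamma\ge c_1\theta^{11/2}-2\sqrt{\mu(Z)}\ge c_1\theta^{11/2}-23\gamma/\theta.$$
So $\gamma=\Omega(\theta^{13/2})$. Equivalently, $\gamma\ge2\gamma_0$, where $\gamma_0=c_2\rho^{13}$ for an absolute constant $c_2>0$.

*Step 5: the returned hypothesis.* Choose $c_0\le\min(c_2^2/4,\,1/300)$. For any $g$, replacing $f$ by $Y$ changes $\mathbb E[\alpha f\bar g]$ by at most $2\sqrt\nu\,\|g\|\le\gamma_0\|g\|$. The least squares solution maximizes $\mathbb E[\alpha Y\bar g]/\|g\|$. After rescaling it to $\|g\|=1$, we have
$$\gamma_0\le\mathbb E[\alpha Y\bar g]=\int_0^\infty\mathbb E\big[\alpha Y\operatorname{sign}(\bar g)\mathbf 1\{|\bar g|>\lambda\}\big]\,d\lambda.$$
The integrand is at most $\lambda^{-2}$, so the range $\lambda>2/\gamma_0$ contributes at most $\gamma_0/2$. For some smaller $\lambda$, the integrand is therefore at least $\gamma_0^2/4\ge\nu$. ∎

## 7 Conclusion

Four-wise independence, with no other condition on finite-precision features, lets a fully polynomial learner achieve error polynomial in that of the best halfspace. Three-wise independence leaves the problem as hard as it is with no assumption. The best exponent for each $k\ge4$ remains open, since Theorem 5.4 does not exclude error $\mathrm{opt}^{1-o(1)}$. We also do not know whether the learner can output a halfspace, or whether its sample size can be made independent of $B$.

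## A Appendix

### A.1 Four-wise independent distributions pass the test

In the population, the coordinates of $\Delta$ are symmetric and four-wise independent. Each $\varphi_a$ is an odd function of one coordinate, and two shells of the same coordinate are never active together. This gives (P1) and (P2) with constant $1$.

For distinct $a,b,b'$ we have $\mathbb E[\chi_a\varphi_b\varphi_{b'}]=0$ and $\mathbb E[\chi_a\varphi_b^2]\le4\mu_a\mu_b$. This gives (P3) with constant $4$.

The products $\varphi_a\varphi_b$ over different unordered pairs of distinct shells are orthogonal. Indeed, the product of two of them either contains two different shells of one coordinate, or has an independent factor with mean zero. Since $\mathbb E[\varphi_a^2\varphi_b^2]\le16\mu_a\mu_b$, we get (P4) with constant $32$.

All four properties thus hold with a factor of two to spare. After multiplying (P1) and (P3) by $\mu_a$, they compare quadratic forms in at most $m^2$ variables. The coefficients are built from $O(m^4)$ bounded expectations. On the retained shells, each right-hand side is a diagonal form with coefficients at least $(\varepsilon^2/m)^2$. It therefore suffices that all these expectations be estimated to within a small constant times $\varepsilon^4/m^4$. Hoeffding's inequality provides this for polynomial $n$. ∎

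### A.2 Proof of Lemma 6.2

Let $Z$ be the set of shells removed so far in Step 1. We show by induction that $\mu(Z)\le4/\rho$ and $\mathbb E\alpha\ge\rho/2$. After one more removal, $\mu(Z)\le5/\rho$. The total weight lost is then at most $25\theta\mu(Z)\le\rho/2$. By (P2) and Chebyshev's inequality,
$$\rho/2\le\mathbb E\alpha\le\Pr[\chi_Z=0]\le2/\mu(Z).$$
This completes the induction and proves (a).

For Step 2, define
$$J(M,t)=\mathbb E[\alpha\log N^2]-5\theta\,\mathbb E\log P^2,\qquad\Phi(M,t)=\Psi(M)-KJ(M,t).$$
Initially $\Phi=0$. By (a), $\mathbb E[\alpha\log P^2]\ge25\theta\,\mathbb E\log P^2$. Hence $J\ge\frac45\mathbb E[\alpha\log N^2]$, which implies
$$J\ge\theta\log(1+\varepsilon_0\operatorname{tr}M),\qquad J\ge\theta\mu_at_a.$$
Taking $s_0=\log(1+\operatorname{tr}M)$ and all $s_a=0$ in (2) gives $\Psi(M)\le1+r\log(1+\operatorname{tr}M)$. Since $K\theta\ge2r$, we obtain
$$\Phi\le1+r\log(1/\varepsilon_0)-KJ/2.$$
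So $\Phi$ is polynomially bounded above. Whenever $\Phi\ge0$, so are $\log(1+\operatorname{tr}M)$ and every $t_a$.

Viewing $t_a$ as a real variable, $\partial J/\partial t_a=\mu_a(\pi_a-5\theta)\log4$. During a unit change of $t_a$, the value $\pi_a$ changes by a factor of at most four. Each increment or decrement therefore raises $\Phi$ by at least $K\theta\mu_a\ge\varepsilon^2/m$. Concavity of the logarithm gives
$$\Phi(M',t)-\Phi(M,t)\ge\mathcal L(M')-\mathcal L(M),\tag{9}$$
so each update of $M$ raises $\Phi$ by at least $\frac12$. The total number of updates is polynomial.

By (9), the maximization of $\mathcal L$ may be restricted to matrices of trace at most $2^{\mathrm{poly}(p,B,1/\varepsilon)}$. The function $\Psi$ is a minimum of concave functions that are $1$-Lipschitz in trace norm, so it shares both properties. Expanding the determinant in principal minors shows that the objective in (2) is convex in $(s_0,(s_a))$. Its linear penalties confine the minimizer to a box of polynomial size. The ellipsoid method therefore evaluates $\Psi$ to polynomially many bits, and maximizes $\mathcal L$, in polynomial time (Grötschel, Lovász, and Schrijver 1988).

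At termination no $t_a$ can move. Thus $\pi_a\ge\theta$ for every $a$, and for $a\in T$,
$$\mathbb E_a[\alpha q_M/N^2]=\mathbb E_a\alpha-\pi_a\ge\theta.$$
This is (b).

The first part of (c) follows from the stopping rule. For the second part, adding $\log2$ to $s_0$ shows that $\Psi(M)\le\Psi(M/2)+r\log2$. Taking $M'=M/2$ in the first part then gives $K\,\mathbb E[\alpha q_M/N^2]\le2r\log2+2\le2r$. ∎

### A.3 Proof of Theorem 5.1

We work with single examples, taking $\varphi=(1,x)$, $Y=y$ and $\mu_a=1$. The test requires every multilinear monomial of degree between $1$ and $k$ to have empirical mean at most $(p+1)^{-k/2}$ in absolute value. A $k$-wise uniform distribution passes with high probability for polynomial $n$.

Suppose the test passes, and let $\Gamma$ be symmetric with zero diagonal. Since $\sum|\Gamma_{ab}|\le(p+1)\|\Gamma\|_F$, the empirical mean of $(\varphi^\top\Gamma\varphi)^{k/2}$ differs from its uniform mean by at most $\|\Gamma\|_F^{k/2}$. On the uniform hypercube, the $L_j$ norm of a quadratic polynomial is at most $j-1$ times its $L_2$ norm for $j\ge2$ (O'Donnell 2014, Chapter 9). So for some $C_k\ge1$, the empirical norms satisfy
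$$\|\varphi^\top\Gamma\varphi\|_{L_{k/2}}\le C_k\|\Gamma\|_F,\qquad\|\langle u,\varphi\rangle\|_{L_k}^2\le(1+C_k)|u|^2.\tag{10}$$

Run Algorithm 2 without Step 1, with every $t_a$ and $s_a$ fixed at zero, and with
$$r=16C_k^2\rho^{-4/k},\qquad K=12r/\rho,\qquad\varepsilon_0=\frac1{(p+1)W^2}.$$
The argument of Appendix A.2, with $J=\mathbb E[\alpha\log N^2]\ge\rho\log(1+\varepsilon_0\operatorname{tr}M)$, gives polynomial running time and Lemma 6.2(c).

Let $A=(-w_0,w)$ represent an optimal halfspace, with $|\langle A,\varphi\rangle|\ge1$ and $\|A\|_\infty\le W$. Put $g=A/(\sqrt{2K}\,\|A\|)$. Then $q_{gg^\top}\le2\langle g,\varphi\rangle^2$, so (3) holds with $\zeta=\rho/4$. In the notation of Lemma 6.4, this gives $\mathbb E[\alpha\mathbf 1\{q'>1\}]\le\rho/2$, and hence $\Pr[|v|\le1]\ge\rho/2$.

If $s_0>0$, then $|v|^2=r+\varphi^\top\Gamma\varphi$ for a zero-diagonal $\Gamma$ with $\|\Gamma\|_F^2\le r$. By (10) and Markov's inequality,
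$$\Pr[|v|\le1]\le(2C_k/\sqrt r)^{k/2}\le\rho/4,$$
a contradiction. So $s_0=0$.

The Schur complement step now gives $|\bar g|\le3+|\langle u,\varphi\rangle|$ with $|u|^2\le7$. By (10), $\mathbb E|\bar g|^k=O_k(1)$. Since $\mathbb E[\alpha\bar g^2]=1/(2K)$, Hölder's inequality yields $\mathbb E[\alpha|\bar g|]=\Omega_k(K^{-(k-1)/(k-2)})$. Here $f\bar g=|\bar g|$ everywhere, so
$$\gamma^2=\Omega_k\big(K^{-k/(k-2)}\big)=\Omega_k\big(\rho^{(k+4)/(k-2)}\big).$$

Step 5 of the proof of Lemma 6.1 thus applies with $\nu$ equal to a small constant times $\rho^{(k+4)/(k-2)}$. Boost with this $\nu$, keep the $F$ with least training error, and output $\operatorname{sign}F$. The boosting and counting arguments in the proof of Theorem 5.2 bound its error by $O_k(\mathrm{opt}^{(k-2)/(k+4)})+\varepsilon$. ∎

### A.4 Proof of Theorem 5.3

Let $(z,y)$ be an example with $z\in\{\pm1\}^d$. After appending one or two constant coordinates, we may assume that $d$ is even and that an optimal halfspace is $\operatorname{sign}\langle w,z\rangle$, with $\langle w,z\rangle$ never zero.

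We create a string of $d^2$ bits in $d+1$ groups. Group $0$ has $d$ bits and groups $1,\dots,d$ have $d-1$ bits each. Independently draw a uniform sign $\sigma$ and a uniform vector $b\in\{\pm1\}^d$ with sum zero. Choose the group sums $S_0,\dots,S_d$ and the new label as follows.

- With probability $1-1/d$, take $S_0=0$ and $S_i=\sigma z_i$, with label $\sigma y$.
- With probability $1/d$, take $S_0=\sigma d$ and $S_i=(d-1)z_ib_i$, with label $\sigma$.

Fill the groups independently with uniform strings having these sums.

Fix $z$. For distinct $i,j\ge1$ we have $\mathbb Eb_ib_j=-1/(d-1)$. Therefore
$$\mathbb ES_0^2=d,\qquad\mathbb ES_i^2=\frac{d-1}d+\frac{(d-1)^2}d=d-1,\qquad\mathbb ES_0S_i=\mathbb ES_iS_j=0.$$
The bits within each group are exchangeable, so any two distinct bits have a product with mean zero. The distribution is also invariant under negating all bits, so all moments of degree one and three vanish. The string is thus exactly three-wise uniform for every $z$, and hence for random $z$.

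For large $\Lambda$, the halfspace $\operatorname{sign}(\Lambda S_0+\sum_iw_iS_i)$ is always correct in the second case. In the first case it errs exactly when $\operatorname{sign}\langle w,z\rangle\ne y$. So $\mathrm{opt}$ does not increase.

Given a classifier with error $e$ on the new distribution, classify $z$ by generating a string from the first case and multiplying the prediction by $\sigma$. This rule has error at most $e\,d/(d-1)$. To make it deterministic, try polynomially many settings of its random choices and keep the best on a validation sample. By Markov's and Hoeffding's inequalities, this adds $o(1)$ to the error with high probability. ∎

### A.5 Proof of Theorem 5.4

We cancel low-degree moments by a small change of density, in the manner of Alon, Goldreich, and Mansour (2003). Let $(z,y)$ be an example with $z\in\{\pm1\}^d$ and $d$ large. Put $\ell=\lceil2k\log_2d\rceil$ and write $u^S=\prod_{i\in S}u_i$. For $u\in\{\pm1\}^\ell$, define
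$$b(u)=\frac{\mathbf 1\{u=\mathbf 1\}-2^{-\ell}\sum_{|S|\le k}u^S}{1-2^{-\ell}\sum_{j\le k}\binom\ell j}.$$
Then $b(\mathbf 1)=1$, and $|b(u)|\le(d+1)^{-k}$ elsewhere. Moreover, $b$ is orthogonal to every polynomial of degree at most $k$.

Draw $u$ uniformly. If $u=\mathbf 1$, output the features $(u,z)$ with label $y$. Otherwise output $(u,x)$ with label $-1$, where $x\in\{\pm1\}^d$ has density
$$1+b(u)\sum_{1\le|S|\le k}z^Sx^S\in[0,2]$$
relative to the uniform distribution. Rejection sampling does this efficiently.

In both cases, the conditional mean of $x^S$ given $(u,z)$ is $b(u)z^S$ for $1\le|S|\le k$. The orthogonality of $b$ now shows that the new features are exactly $k$-wise uniform.

Add a large multiple of $\sum_iu_i-\ell$ to the affine function defining an optimal halfspace. This shows that the new optimal error is at most $2^{-\ell}\mathrm{opt}$. Run the supposed learner with $\varepsilon=2^{-\ell}/10$, which takes time polynomial in $d$, and let $H$ be its output. The classifier $z\mapsto H(\mathbf 1,z)$ has error at most
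$$2^{O_k((\log d)^{1-\tau})}\,\mathrm{opt}+\tfrac1{10}.$$
When $\mathrm{opt}\le2^{-(\log d)^{1-\tau/2}}$, this is $\frac1{10}+o(1)$, contradicting Daniely's theorem. ∎
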